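# Concentrated Privacy for Directional Data: The von Mises–Fisher Mechanism Uniquely Minimizes Squared Error under the Euclidean Metric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clock times, positions on the globe and normalized embeddings are points on a sphere, and a common way to protect them is von Mises–Fisher (VMF) noise. Weggenmann and Kerschbaum proved that this noise gives metric differential privacy for the Euclidean distance. We strengthen their guarantee to one that no other sphere-valued mechanism with the same mean squared error can meet.

The stronger guarantee is *concentrated* privacy: the Rényi divergence of every order $\alpha>1$ between the outputs on $x$ and $x'$ is at most $\alpha\rho\|x-x'\|^2$. For every dimension $n\ge2$ and every $\rho>0$, we show that a calibrated VMF mechanism is the unique sphere-valued mechanism of least mean squared error under this constraint. It also maximizes the mutual information with a uniform input. Averaging rescaled VMF reports is exactly minimax among unbiased local protocols for the mean vector, including interactive ones. The proofs rest on a sharp entropy inequality on the sphere. Under pure Euclidean metric privacy alone, in contrast, VMF never minimizes the squared error.

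**CCS CONCEPTS:** • Security and privacy → Privacy-preserving protocols; • Mathematics of computing → Information theory.

**KEYWORDS:** directional data; concentrated differential privacy; optimal mechanisms

## 1 INTRODUCTION

Many sensitive records carry their meaning in a direction. A check-in consists of a point on the 24-hour circle and a point on the globe, and a search query is often represented by a unit vector. Weggenmann and Kerschbaum [27] proposed to protect such records with noise that lives on the sphere. Their VMF mechanism has since been applied to gradients [12], text [25] and retrieval queries [15].

Their Theorem 15 states that VMF noise with concentration $\kappa$ satisfies $\kappa d_2$-privacy: the privacy loss between inputs $x$ and $x'$ never exceeds $\kappa\|x-x'\|$. They then compare their mechanisms with several adaptations of Laplace noise.

**Problem.** Comparisons with baselines leave open whether some other mechanism is better. The theorem also describes only the largest privacy loss, whereas the cost of repeated releases depends on its typical size. Rényi divergences capture that cost, and they are known for VMF noise [7, 17]. To our knowledge, however, no mechanism on the sphere has been shown to be exactly optimal under such a guarantee.

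We solve this problem for concentrated privacy with the Euclidean metric, a notion due to Liang and Yi [19]. Write $A(\kappa)=I_{n/2}(\kappa)/I_{n/2-1}(\kappa)$ for the expected cosine between the input and output of the VMF mechanism on $\mathbb S^{n-1}$. We prove that the least mean squared error of a sphere-valued mechanism with budget $\rho$ is exactly
$$2\bigl(1-A(\kappa)\bigr),\qquad\text{where }\kappa A(\kappa)=2\rho,$$
and that only VMF attains it. The competing mechanisms need not be symmetric or smooth.

**Contributions.** Our results hold for all $n\ge2$ and all $\rho>0$.

- In Section 3.1 we add the concentrated guarantee with $\rho=\kappa A(\kappa)/2$ to the conclusion of [27, Theorem 15]. This budget is smaller than the generic conversion of that theorem by a factor exceeding $\sqrt{\kappa^2+n^2}$. This step is a short consequence of known formulas.
- Our main contribution is the *exact converse* in Section 3.2. We determine the largest mutual information with a uniform input, the least squared error, and the cases of equality. Only the Kullback–Leibler part of the guarantee is needed.
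- The tool behind it is an *entropy inequality* whose extremal distributions are the VMF distributions (Section 3.3).
- In Section 3.5 we show that VMF has strictly smaller squared error than every sphere-valued post-processing of the Gaussian mechanism. We also give a mechanism that beats VMF when only $\epsilon d_2$-privacy is required.
- In Section 4 we derive exact optimality for unbiased mean estimation in the local model and for the joint release of several directions.

The optimality statements concern a guarantee that scales with the Euclidean distance between all pairs of inputs. We do not claim them for the surface distance, for a single sensitivity, for a single Rényi order, or for other losses such as the expected angle.

## 2 BACKGROUND

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\sigma$ is the uniform probability measure on $\mathbb S^{n-1}\subset\mathbb R^n$. Densities on the sphere are taken with respect to $\sigma$. For a probability density $p$, put $\operatorname{Ent}(p)=\int p\log p\,d\sigma\ge0$.

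### 2.1 Differential privacy

A *mechanism* $\mathcal M$ is a Markov kernel from $\mathbb S^{n-1}$ to a standard Borel space. It is *sphere-valued* if that space is $\mathbb S^{n-1}$.

**Definition 1** (Metric privacy [10]). $\mathcal M$ is *$\epsilon d_2$-private* if $\mathcal M(x)[S]\le e^{\epsilon\|x-x'\|}\mathcal M(x')[S]$ for all inputs $x,x'$ and events $S$.

Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$ denote the Rényi divergence, and $\mathrm{KL}$ the Kullback–Leibler divergence. Both are infinite unless $P\ll Q$.

**Definition 2** (Concentrated metric privacy [19]). $\mathcal M$ is *$\rho$-concentrated* if
$$D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\rho\|x-x'\|^2\qquad\text{for all }x,x'\text{ and all }\alpha>1.$$

This is the metric form of zero-concentrated differential privacy (zCDP) [8]. Budgets add under composition, and applying $\mathcal M$ to a query of Euclidean sensitivity $s$ gives $\rho s^2$-zCDP. Since $\mathrm{KL}\le D_\alpha$, letting $\alpha\downarrow1$ shows that a $\rho$-concentrated mechanism satisfies
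$$\mathrm{KL}(\mathcal M(x)\|\mathcal M(x'))\le\rho\|x-x'\|^2\qquad\text{for all }x,x'.\tag{1}$$

Under (1), the measures $\mathcal M(x)$ have the same null sets. They therefore have jointly measurable densities
$$p_z(x)=\frac{d\mathcal M(x)}{d\nu}(z),\qquad \nu=\int\mathcal M(x)\,d\sigma(x).$$

**Definition 3.** Let $X\sim\sigma$ and $Z\sim\mathcal M(X)$. The *posterior* of $X$ given $Z=z$ is the density $p_z$. The *information* of $\mathcal M$ is the mutual information between $X$ and $Z$,
$$\operatorname{Info}(\mathcal M)=\int\operatorname{Ent}(p_z)\,d\nu(z).$$

### 2.2 Directional statistics

For $r\ge0$ and any unit vector $v$, define
$$F(r)=\int e^{rv^\top x}d\sigma(x),\qquad K=\log F,\qquad A=K',\qquad g(r)=rA(r),\qquad h=g-K.$$

**Definition 4.** The distribution $\mathrm{VMF}(v,\kappa)$ has density $f_{v,\kappa}(x)=e^{\kappa v^\top x}/F(\kappa)$. The *VMF mechanism* $\mathcal V_\kappa$ maps $x$ to $\mathrm{VMF}(x,\kappa)$.

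The mean of $\mathrm{VMF}(v,\kappa)$ is $A(\kappa)v$, and $\operatorname{Ent}(f_{v,\kappa})=h(\kappa)$; see [20]. Thus $\mathcal V_\kappa$ has mean squared error $2(1-A(\kappa))$ on every input. Its posteriors are $f_{z,\kappa}$, so its information is $h(\kappa)$.

**Lemma 5.** *For $r>0$ and $s\ge0$:*

1. *$A'(r)=1-A(r)^2-(n-1)A(r)/r$ and $h'(r)=rA'(r)$;*
2. *$0<rA'(r)<A(r)$ and $K(s)\le K(r)+\frac{A(r)}{2r}(s^2-r^2)$;*
3. *$A(r)<r/\sqrt{r^2+n^2}$.*

These are estimates of a classical type [2]; Appendix A.2 gives a proof. In particular, $g$ increases from $0$ to $\infty$, with $g'(r)>0$ for $r>0$.

## 3 OPTIMALITY OF THE VMF MECHANISM

From now on, the positive numbers $\rho$ and $\kappa$ are linked by
$$\kappa A(\kappa)=2\rho.\tag{2}$$
The proofs for this section are in Appendix A.3.

### 3.1 A stronger privacy guarantee

**Theorem 6** (Concentrated privacy of VMF). *For all $x,x'\in\mathbb S^{n-1}$ and $\alpha>1$,*
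$$D_\alpha(\mathcal V_\kappa(x)\|\mathcal V_\kappa(x'))\le\min\bigl\{\kappa\|x-x'\|,\ \alpha\rho\|x-x'\|^2\bigr\}.$$
*Moreover, $\mathcal V_\kappa$ satisfies (1) with equality for every pair of inputs.*

The first term of the minimum is [27, Theorem 15]. The generic conversion of a privacy loss bounded by $\epsilon$ into $D_\alpha\le\alpha\epsilon^2/2$ [8] turns it into the budget $\kappa^2/2$. The ratio of this budget to $\rho$ is $\kappa/A(\kappa)>\sqrt{\kappa^2+n^2}$.

### 3.2 The exact converse

We first determine how much any mechanism can reveal about a uniform direction.

**Theorem 7** (Maximal information). *Every mechanism satisfying (1) has*
$$\operatorname{Info}(\mathcal M)\le h(\kappa)=\operatorname{Info}(\mathcal V_\kappa).$$
*Equality holds if and only if almost every posterior is a VMF density with concentration $\kappa$.*

This yields the exact privacy–utility trade-off.

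**Theorem 8** (Optimality and uniqueness). *Let $\mathcal M$ satisfy (1), and let $X\sim\sigma$ and $Z\sim\mathcal M(X)$.*

- *(a) Every $\mathbb R^n$-valued estimator $\hat x$ satisfies $\mathbb E\|\hat x(Z)-X\|^2\ge1-A(\kappa)^2$. Equality holds for $\mathcal M=\mathcal V_\kappa$ and $\hat x(z)=A(\kappa)z$.*
- *(b) If $\mathcal M$ is sphere-valued, then*
$$\mathbb E\|Z-X\|^2\ge2\bigl(1-A(\kappa)\bigr),$$
*with equality if and only if $\mathcal M(x)=\mathrm{VMF}(x,\kappa)$ for every $x$.*
- *(c) If $\mathcal M$ is $\mathbb R^n$-valued and $\mathcal M(x)$ has mean $x$ for every $x$, then*
$$\mathbb E\|Z-X\|^2\ge A(\kappa)^{-2}-1,$$
*with equality if and only if $\mathcal M$ is $\mathcal V_\kappa$ followed by division by $A(\kappa)$.*

The error of $\mathcal V_\kappa$ does not depend on the input, and a worst-case error is at least the average error. By Theorems 6 and 8, $\mathcal V_\kappa$ is therefore the *unique minimax* sphere-valued $\rho$-concentrated mechanism for squared error.

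The result can also be read in terms of $(\epsilon,\delta)$-guarantees. Put
$$\delta_{\mathcal M}(x,x';\epsilon)=\sup_S\bigl(\mathcal M(x)[S]-e^\epsilon\mathcal M(x')[S]\bigr).$$

**Corollary 9.** *Let $\mathcal M\ne\mathcal V_\kappa$ be a sphere-valued mechanism whose mean squared error on a uniform input is at most that of $\mathcal V_\kappa$. Then $\delta_{\mathcal M}(x,x';\epsilon)>\delta_{\mathcal V_\kappa}(x,x';\epsilon)$ for some $x,x'$ and some $\epsilon\ge0$.*

### 3.3 An entropy inequality on the sphere

A natural approach to the converse is to let $x'\to x$ in (1) and work with Fisher information. This cannot give the exact answer. A smooth positive density $f$ that minimizes $\int\|\nabla f\|^2/f\,d\sigma$ for a given mean has $\Delta_{\mathbb S}\sqrt f/\sqrt f$ affine, by the Euler–Lagrange equation. For $f_{v,\kappa}$ this quotient is
$$\tfrac{\kappa^2}4(1-t^2)-\tfrac{(n-1)\kappa}2\,t,\qquad t=v^\top x,$$
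which is not affine. The proof must therefore use distant pairs of inputs too, with suitable weights.

We obtain these weights from the equation $\Delta u=u$ on the ball $B=\{y\in\mathbb R^n:\|y\|<\kappa\}$. The reason for this choice is that the VMF kernel $e^{v^\top y}$ solves it.

**Lemma 10** (Smoothing kernels). *There are Markov kernels $Q_r$ on $\mathbb S^{n-1}$, for $0\le r\le\kappa$, such that $Q_0(x,\cdot)=\sigma$, $Q_\kappa$ is the identity, and the following hold.*

1. *If $X\sim\sigma$ and $X'\sim Q_r(X,\cdot)$, then $(X,X')$ is exchangeable and $\mathbb E[X^\top X']=A(r)/A(\kappa)$.*
2. *$Q_rf_{v,\kappa}=f_{v,r}$ for every unit vector $v$.*
3. *For every probability density $p$ there is a smooth positive solution of $\Delta u=u$ on $B$ with $u(rx)=F(r)\,Q_rp(x)$ for each $r<\kappa$ and almost every $x$. Moreover, $Q_rp\to p$ in $L^1(\sigma)$ as $r\uparrow\kappa$.*

The next theorem compares the effect of these kernels on an arbitrary density with their effect on a VMF density.

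**Theorem 11** (Entropy convexity). *Let $p$ be a probability density with $\operatorname{Ent}(p)<\infty$. Then*
$$W_p(r):=\operatorname{Ent}(Q_rp)-h(r),\qquad0\le r\le\kappa,$$
*is a convex function of $g(r)$. It is an affine function of $g(r)$ if and only if $p=f_{v,\kappa}$ for some unit vector $v$.*

Since $W_p(0)=0$, we get in particular
$$\operatorname{Ent}(Q_rp)-h(r)\le\frac{g(r)}{g(\kappa)}\bigl(\operatorname{Ent}(p)-h(\kappa)\bigr).$$

To prove Theorem 7, we average $W_p$ over the posteriors of $\mathcal M$. The average is convex in $g(r)$, starts at $0$, and ends at $\operatorname{Info}(\mathcal M)-h(\kappa)$. Condition (1), applied to the pairs in Lemma 10(1), makes its final slope nonpositive. Its final value is then nonpositive as well.

### 3.4 Choice of parameters

Given a budget $\rho$, the value $\kappa$ in (2) can be found by bisection. By Lemma 5(3), the explicit value
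$$\kappa_0=\Bigl(2\rho^2+2\rho\sqrt{\rho^2+n^2}\Bigr)^{1/2}$$
is smaller than $\kappa$, so it is always a safe choice. The VMF samplers described in [27, Section 3.4.1] apply without change.

### 3.5 Euclidean baselines

**3.5.1 Gaussian noise.** The standard $\rho$-concentrated mechanism adds $\mathcal N(0,(2\rho)^{-1}\mathrm{Id})$ to the input [8, 19]. It is unbiased, with mean squared error $n/(2\rho)$. One may normalize its output or process it in any other way.

**Proposition 12.** *For every post-processing of the Gaussian mechanism, the applicable inequalities of Theorems 7 and 8 are strict. The optimal unbiased error is*
$$A(\kappa)^{-2}-1=\frac{n-1+\eta}{2\rho},\qquad\eta=\frac{\kappa A'(\kappa)}{A(\kappa)}\in(0,1),$$
*and $\eta\to0$ as $\rho\to\infty$ for fixed $n$.*

The gain over unprocessed Gaussian noise is thus a factor below $n/(n-1)$, which it approaches for large budgets. It matters most in low dimensions: the limit is $2$ on the circle and $3/2$ on the globe.

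**3.5.2 Laplace noise.** The original guarantee of [27] does not suffice for Theorem 8. Let $\mathcal L_\epsilon$ be the mechanism that, on input $x$, draws $y\in\mathbb R^n$ with Lebesgue density proportional to $\|y\|e^{-\epsilon\|y-x\|}$ and returns $y/\|y\|$.

**Proposition 13.** *For every $\epsilon>0$, the mechanism $\mathcal L_\epsilon$ is $\epsilon d_2$-private. On every input, its mean squared error is at most*
$$2\Bigl(1-\frac{\epsilon}{\sqrt{\epsilon^2+n^2}}\Bigr)<2\bigl(1-A(\epsilon)\bigr).$$

The left side is at most $n^2/\epsilon^2$. The right side is the error of $\mathcal V_\epsilon$, and it is asymptotic to $(n-1)/\epsilon$ as $\epsilon\to\infty$.

## 4 APPLICATIONS

We now consider two tasks motivated by the experiments in [27]. The proofs are in Appendix A.4.

### 4.1 Mean estimation in the local model

Suppose that $N$ participants hold unit vectors $x_1,\dots,x_N$, such as wake-up times. An untrusted collector wants the mean vector $\bar x=\frac1N\sum_ix_i$, whose direction is the circular mean.

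A *local protocol* consists of finitely many messages. Each message is computed by one participant from their own record, their private randomness and the transcript so far. The transcript includes any public randomness and determines who speaks next. Participants may speak repeatedly.

The protocol is *$\rho$-concentrated* if its transcript is $\rho$-concentrated as a function of each record when the other records are fixed.

**Corollary 14.** *Let $\hat\mu$ be computed from the transcript of a $\rho$-concentrated local protocol, and suppose that $\mathbb E\hat\mu=\bar x$ for all inputs. Then*
$$\sup_{x_1,\dots,x_N}\mathbb E\|\hat\mu-\bar x\|^2\ge\frac{A(\kappa)^{-2}-1}{N}.$$
*Equality holds if each participant sends one report $z_i\sim\mathrm{VMF}(x_i,\kappa)$ and $\hat\mu=\sum_iz_i/(NA(\kappa))$.*

### 4.2 Joint release of time and location

A check-in is a point of $\mathbb S^1\times\mathbb S^2$, and its two components may have different budgets. Correlating their noise does not improve the squared error of either. Below, subscripts on $A$ and $h$ indicate the dimension.

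**Corollary 15.** *Let $\mathcal M$ be a mechanism on $\prod_{i=1}^k\mathbb S^{n_i-1}$, with all $n_i\ge2$, that is $\rho_i$-concentrated in component $i$ when the others are fixed. Let $\kappa_iA_{n_i}(\kappa_i)=2\rho_i$. For independent uniform inputs:*

- *the mutual information between input and output is at most $\sum_ih_{n_i}(\kappa_i)$;*
- *every unit-vector estimate of component $i$ has mean squared error at least $2(1-A_{n_i}(\kappa_i))$.*

*Independent VMF mechanisms attain all these bounds simultaneously.*

## 5 RELATED WORK

The closest work is that of Weggenmann and Kerschbaum [27], who introduced the mechanism studied here. Kitagawa and Rowley [17] computed divergences between VMF distributions, and Biswas et al. [7] derived Rényi privacy guarantees for VMF noise. Theorem 6 uses the same divergence formula. These works analyze a given mechanism, whereas Theorems 7 and 8 bound all mechanisms. Definition 2 is the concentrated geo-privacy of Liang and Yi [19], which combines [8] and [10].

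Laplace [21], Gaussian [16] and heat-diffusion [9] mechanisms have been developed for Riemannian manifolds. They are calibrated to a fixed geodesic sensitivity, which is a different constraint from ours. Corollary 9 still applies to each of them on the sphere.

Exact optima are known for other privacy notions. Under pure local privacy, Asi, Feldman and Talwar [4] showed that PrivUnit is optimal among unbiased non-interactive protocols. Corollary 14 follows their formulation and their use of independent uniform inputs. Takakura, Liew and Hasegawa [24] obtain an optimal cap mechanism on the sphere for Wasserstein losses, also under pure local privacy. On the real line, Alghamdi et al. [1] optimize noise under a Kullback–Leibler constraint at a fixed sensitivity.

Our proof draws on several known ideas. The VMF distribution is the exit distribution of a Brownian motion with drift from a ball [14, 22], and the kernels $Q_r$ are an analytic form of that observation. The monotonicity step in Theorem 11 is a Bochner calculation in the manner of Bakry and Émery [5]. It parallels the martingale property of the drift in Lehec's proof of the Gaussian logarithmic Sobolev inequality [18]. Beckner [6] proved sharp inequalities for the harmonic extension from the sphere, that is, for $\Delta u=0$. Bounds on mutual information in terms of Fisher information go back to Efroimovich [11], and Aras et al. [3] derive such bounds from logarithmic Sobolev inequalities. We are not aware of an earlier statement of Theorem 7, 8 or 11.

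## 6 CONCLUSION

We have determined the exact trade-off between squared error and concentrated Euclidean metric privacy for directional data. In every dimension $n\ge2$ and at every budget, the VMF mechanism is the only optimal sphere-valued mechanism. It also maximizes the information about a uniform input, and it gives an optimal unbiased local protocol for the mean vector.

Our results leave open the optimal mechanisms for concentrated privacy with the surface distance, for a fixed sensitivity, and for the expected angular error.

## A SUPPLEMENTARY MATERIAL

### A.1 Special functions and standard facts

**Fact 16** ([26, §15.41 and §7.23]). Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function $J_{n/2-1}$. Then
$$F(r)=\Gamma(n/2)\,(2/r)^{n/2-1}I_{n/2-1}(r)=\prod_{k\ge1}\bigl(1+r^2/j_k^2\bigr).$$
For fixed $n$, we have $A(r)=1-\frac{n-1}{2r}+O(r^{-2})$ as $r\to\infty$.

**Fact 17** ([13, Theorems 3.3 and 6.13]). Every continuous function on the boundary of a ball has a unique continuous extension that solves $\Delta u=u$ inside the ball. The extension is nonnegative if the boundary values are.

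We also use interior elliptic regularity: distributional solutions of $\Delta u=u$ are smooth.

### A.2 Proofs omitted from Section 2

**Proof of Lemma 5.** (1) Each function $e^{v^\top y}$ with $\|v\|=1$ solves $\Delta u=u$. So does their average $F(\|y\|)$, which means
$$F''+\frac{n-1}rF'=F.\tag{3}$$
Dividing by $F$ gives the formula for $A'$. The formula for $h'$ follows from $K'=A$.

(2) The number $A'(r)$ is the variance of $v^\top x$ under $f_{v,r}$, so it is positive. By Fact 16,
$$A(r)/r=\sum_k\frac{2}{j_k^2+r^2}.$$
This has a negative derivative, so $rA'(r)<A(r)$. The function $t\mapsto K(\sqrt t)=\sum_k\log(1+t/j_k^2)$ is concave, and its tangent at $t=r^2$ gives the bound on $K(s)$.

(3) Put $S=\sqrt{r^2+n^2}$ and $a(r)=r/S$. Since $S>n\ge2$,
$$a'-\Bigl(1-a^2-\frac{n-1}ra\Bigr)=\frac{(S-n)\bigl((n-1)S-n\bigr)}{S^3}>0.$$
By (1), the difference $D=a-A$ satisfies $D'+\bigl(a+A+\frac{n-1}r\bigr)D>0$. Hence $r^{n-1}\exp\bigl(\int_0^r(a+A)\bigr)D(r)$ is strictly increasing. It vanishes at $0$, so $D(r)>0$ for $r>0$. ∎

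### A.3 Proofs omitted from Section 3

#### A.3.1 The privacy guarantee

**Proof of Theorem 6.** Put $d=\|x-x'\|$. The privacy loss at $z$ is $\kappa(x-x')^\top z\le\kappa d$, which gives the first bound as in [27]. Its expectation under $f_{x,\kappa}$ is
$$\kappa A(\kappa)(1-x^\top x')=\rho d^2,$$
so (1) holds with equality.

Since $\|\alpha x+(1-\alpha)x'\|^2=1+\alpha(\alpha-1)d^2$, Lemma 5(2) gives
$$D_\alpha=\frac{K\bigl(\kappa\sqrt{1+\alpha(\alpha-1)d^2}\bigr)-K(\kappa)}{\alpha-1}\le\frac{A(\kappa)}{2\kappa}\,\kappa^2\alpha d^2=\alpha\rho d^2.\qquad∎$$

#### A.3.2 The entropy inequality

**Proof of Lemma 10.** For continuous $p$, let $u_p$ be the solution on $B$ with boundary values $u_p(\kappa x)=F(\kappa)p(x)$, and define
$$Q_rp(x)=u_p(rx)/F(r).$$
By Fact 17 this operator is linear and preserves nonnegativity. It fixes the constant $1$, because $F(\|y\|)$ is a solution. By the Riesz representation theorem it is given by a Markov kernel.

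Clearly $Q_\kappa$ is the identity. Uniqueness in Fact 17 shows that $Q_r$ commutes with orthogonal maps. As $Q_0(x,\cdot)$ does not depend on $x$, it equals $\sigma$.

(1) The law of $(X,X')$ is unchanged when the same orthogonal map is applied to both points. Hence $\mathbb E\phi(X,X')=\mathbb E\bar\phi(X,X')$ for bounded measurable $\phi$, where $\bar\phi(x,x')$ is the Haar average of $\phi(Ux,Ux')$ over $U\in O(n)$. Any two unit vectors are swapped by a reflection, so $\bar\phi$ is symmetric. This proves exchangeability.

The function $\partial_j\bigl(F(\|y\|)\bigr)=F'(\|y\|)\,y_j/\|y\|$ is a solution. So $Q_r$ multiplies each coordinate function $x_j$ by $A(r)/A(\kappa)$, which gives the value of $\mathbb E[X^\top X']$.

(2) For $p=f_{v,\kappa}$ we have $u_p(y)=e^{v^\top y}$.

(3) By exchangeability, $Q_r$ preserves $\sigma$, so it is a contraction on $L^1(\sigma)$. For continuous $p$ we have $Q_rp\to p$ uniformly as $r\uparrow\kappa$. Approximation gives convergence in $L^1$ for every integrable $p$.

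The rotational average of a solution $u$ about a point $y$ is a radial solution, and hence a multiple of $F$ by Fact 17. This gives a mean value property: the mean of $u$ over the sphere of radius $s$ about $y$ is $F(s)u(y)$. Since $F\ge1$, the value $|u(y)|$ is at most the average of $|u|$ over any ball about $y$ contained in $B$.

Now choose continuous probability densities $p_j\to p$ in $L^1(\sigma)$. The contraction property makes $(u_{p_j})$ a Cauchy sequence in $L^1(B)$. By the preceding bound, it converges locally uniformly. Its limit $u$ is a nonnegative distributional solution, hence smooth. It satisfies $u(0)=1$ and $u(r\,\cdot)=F(r)Q_rp$ almost everywhere, for each $r<\kappa$.

By the mean value property, the zero set of $u$ is open. It is also closed in $B$ and omits the origin, so it is empty. ∎

**Proof of Theorem 11.** Let $u$ be given by Lemma 10(3), and put $\ell=\log u$. For smooth $\phi$ on $B$ and $0\le r<\kappa$, define
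$$\mathcal A\phi=\Delta\phi+2\nabla\ell^\top\nabla\phi,\qquad\langle\phi\rangle_r=\frac1{F(r)}\int u(rx)\phi(rx)\,d\sigma(x),\qquad w(r)=r^{n-1}F(r)^2.$$

*Step 1: a radial identity.* Since $\Delta u=u$, we have $\Delta(u\phi)-u\phi=u\,\mathcal A\phi$. Take spherical means and write $m(r)=\langle\phi\rangle_r$. This gives
$$(Fm)''+\frac{n-1}r(Fm)'-Fm=F\,\langle\mathcal A\phi\rangle_r.$$
By (3), this simplifies to $m''+\bigl(\frac{n-1}r+2A\bigr)m'=\langle\mathcal A\phi\rangle_r$, that is, $(wm')'=w\,\langle\mathcal A\phi\rangle_r$. As $w(0)=0$ and $m'$ is bounded near $0$,
$$w(r)\,\frac d{dr}\langle\phi\rangle_r=\int_0^rw(s)\,\langle\mathcal A\phi\rangle_s\,ds.\tag{4}$$

*Step 2: a monotone quantity.* The equation for $u$ reads $\Delta\ell+\|\nabla\ell\|^2=1$. Differentiating it gives $\mathcal A(\partial_j\ell)=0$ for each $j$. Therefore
$$\mathcal A\ell=1+\|\nabla\ell\|^2,\qquad\mathcal A\bigl(\|\nabla\ell\|^2\bigr)=2\sum_{i,j}(\partial_i\partial_j\ell)^2.$$
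Put $\Phi(r)=\langle1+\|\nabla\ell\|^2\rangle_r$. By (4),
$$w(r)\Phi'(r)=2\int_0^rw(s)\Bigl\langle\sum_{i,j}(\partial_i\partial_j\ell)^2\Bigr\rangle_sds\ge0.\tag{5}$$

*Step 3: convexity.* Put $G(r)=\langle\ell\rangle_r=\operatorname{Ent}(Q_rp)+K(r)$, so that $W_p=G-g$. By (4),
$$w(r)G'(r)=\int_0^rw\Phi.$$
In the special case $u(y)=e^{v^\top y}$ we have $G=g$ and $\Phi=2$. Hence $w(r)g'(r)=2\int_0^rw$. For general $p$ it follows that
$$\frac{G'(r)}{g'(r)}=\frac{\int_0^rw\Phi}{2\int_0^rw},\qquad0<r<\kappa.\tag{6}$$
By (5), $\Phi$ is nondecreasing, and so is its running average in (6). As $G$ is continuous at $0$, it is a convex function of $g(r)$ for $r\in[0,\kappa)$.

Jensen's inequality gives $\operatorname{Ent}(Q_rp)\le\operatorname{Ent}(p)$. So the value $G(\kappa):=\operatorname{Ent}(p)+K(\kappa)$ is at least the left limit of $G$ at $\kappa$, and convexity extends to the closed interval. Subtracting $g$ proves the claim for $W_p$.

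*Step 4: the affine case.* If $W_p$ is affine in $g(r)$, then (6) is constant, and so $\Phi$ is constant. By (5) and $u>0$, the Hessian of $\ell$ vanishes on $B$. Since $\ell(0)=0$ and $\Delta\ell+\|\nabla\ell\|^2=1$, we get $\ell(y)=v^\top y$ for a unit vector $v$. Thus $Q_rp=f_{v,r}$, and letting $r\uparrow\kappa$ gives $p=f_{v,\kappa}$.

Conversely, if $p=f_{v,\kappa}$, then $W_p\equiv0$ by Lemma 10(2). ∎

#### A.3.3 The converse

**Proof of Theorem 7.** Write $H=\operatorname{Info}(\mathcal M)$. By convexity of the divergence and (1),
$$H=\int\mathrm{KL}(\mathcal M(x)\|\nu)\,d\sigma(x)\le\iint\rho\|x-x'\|^2\,d\sigma(x)\,d\sigma(x')=2\rho.$$
So $\operatorname{Ent}(p_z)$ is finite for $\nu$-almost every $z$. Define
$$H_r=\int\operatorname{Ent}(Q_rp_z)\,d\nu(z)\in[0,H],\qquad W(r)=\int W_{p_z}(r)\,d\nu(z)=H_r-h(r).$$
By Theorem 11, $W$ is convex in $g(r)$. Its end values are $W(0)=0$ and $W(\kappa)=H-h(\kappa)$.

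*Step 1: privacy limits the information lost by smoothing.* Draw $(X,X')$ as in Lemma 10(1), and then draw $Z\sim\mathcal M(X)$. By (1) and (2),
$$\mathbb E\log\frac{p_Z(X)}{p_Z(X')}=\mathbb E\,\mathrm{KL}(\mathcal M(X)\|\mathcal M(X'))\le2\rho\Bigl(1-\frac{A(r)}{A(\kappa)}\Bigr)=\kappa\bigl(A(\kappa)-A(r)\bigr).\tag{7}$$
Both $\log p_Z(X)$ and the logarithm in (7) are log-likelihood ratios of finite divergence. They are therefore integrable, and so is $\log p_Z(X')$. Also $\mathbb E\log p_Z(X)=H$.

By exchangeability, $(X',Z)$ has density $Q_rp_z(x')$ with respect to $\sigma\otimes\nu$. The function $p_z(x')$ is another probability density for this measure. Nonnegativity of the divergence between the two gives
$$\mathbb E\log p_Z(X')\le\mathbb E\log(Q_rp_Z)(X')=H_r.$$
Together with (7), this yields $H-H_r\le\kappa(A(\kappa)-A(r))$.

*Step 2: the final slope.* Since $h'(s)=sA'(s)$, Step 1 implies
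$$W(\kappa)-W(r)\le\int_r^\kappa(\kappa-s)A'(s)\,ds=O\bigl((\kappa-r)^2\bigr).$$
As $g'(\kappa)>0$,
$$\limsup_{r\uparrow\kappa}\frac{W(\kappa)-W(r)}{g(\kappa)-g(r)}\le0.$$
By convexity, every chord of $W$, viewed as a function of $g(r)$, has nonpositive slope. So $W$ is nonincreasing, and
$$H-h(\kappa)=W(\kappa)\le W(0)=0.$$

*Step 3: equality.* If $H=h(\kappa)$, then $W\equiv0$. Choose $r_0$ with $g(r_0)=g(\kappa)/2$. By Theorem 11, the quantity $\frac12W_{p_z}(\kappa)-W_{p_z}(r_0)$ is nonnegative. Its integral over $z$ is zero, so it vanishes almost everywhere.

A convex function that meets its chord at an interior point is affine. By Theorem 11, almost every $p_z$ is therefore a VMF density with concentration $\kappa$. Conversely, such posteriors give $H=h(\kappa)$. ∎

**Proof of Theorem 8.** Abbreviate $A=A(\kappa)$, and let $p$ be a probability density with mean $m$. For $s\ge0$, nonnegativity of the divergence from $p$ to a VMF density of concentration $s$ in the direction of $m$ gives
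$$\operatorname{Ent}(p)\ge s\|m\|-K(s).$$
Take $s=\kappa\|m\|/A$ and apply Lemma 5(2) with $r=\kappa$. The result is
$$\operatorname{Ent}(p)\ge h(\kappa)+\frac\kappa{2A}\bigl(\|m\|^2-A^2\bigr).$$
Apply this to the posteriors, with $m(z)=\mathbb E[X\mid Z=z]$. By Theorem 7,
$$\mathbb E\|m(Z)\|^2\le A^2-\frac{2A}\kappa\bigl(h(\kappa)-\operatorname{Info}(\mathcal M)\bigr)\le A^2.\tag{8}$$
If $\mathbb E\|m(Z)\|^2=A^2$, then equality holds in Theorem 7. In that case, for almost every $z$ there is a unit vector $v(z)$ with
$$p_z=f_{v(z),\kappa},\qquad m(z)=A\,v(z).\tag{9}$$

The stated VMF procedures attain all three bounds, because $\mathrm{VMF}(x,\kappa)$ has mean $Ax$. It remains to prove the bounds and the uniqueness claims.

(a) The best estimator is $m(Z)$. Its error is $1-\mathbb E\|m(Z)\|^2\ge1-A^2$.

(b) By Cauchy–Schwarz and (8),
$$\mathbb E[X^\top Z]=\mathbb E[m(Z)^\top Z]\le A.$$
This is the bound, since $\|Z-X\|^2=2-2X^\top Z$.

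Suppose that equality holds. Then (9) holds and $\mathbb E[v(Z)^\top Z]=1$, so $v(z)=z$ almost everywhere. By Fubini's theorem, for almost every $x$,
$$\mathcal M(x)(dz)=\frac{e^{\kappa x^\top z}}{F(\kappa)}\,\nu(dz).\tag{10}$$
Both sides are continuous in $x$ for total variation; for the left side this follows from (1) and Pinsker's inequality. So (10) holds for every $x$.

Taking total masses in (10) shows that the function
$$y\longmapsto\int e^{y^\top z}\,d(\nu-\sigma)(z)$$
vanishes on the boundary of $B$. It solves $\Delta u=u$, so it vanishes on $B$ by Fact 17. The moment generating functions of $\nu$ and $\sigma$ thus agree near the origin. Hence $\nu=\sigma$, and (10) says that $\mathcal M=\mathcal V_\kappa$.

(c) We may assume $\mathbb E\|Z\|^2<\infty$. Unbiasedness, Cauchy–Schwarz and (8) give
$$1=\mathbb E[X^\top Z]=\mathbb E[m(Z)^\top Z]\le A\,\bigl(\mathbb E\|Z\|^2\bigr)^{1/2}.$$
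Hence $\mathbb E\|Z-X\|^2=\mathbb E\|Z\|^2-1\ge A^{-2}-1$.

If equality holds, then (9) holds and $Z=m(Z)/A^2$ almost surely. So $AZ$ is a unit vector almost surely under $\nu$, and hence under every $\mathcal M(x)$. The mechanism that outputs $AZ$ satisfies (1) and attains equality in (b). It is therefore $\mathcal V_\kappa$. ∎

**Proof of Corollary 9.** Suppose that $\delta_{\mathcal M}\le\delta_{\mathcal V_\kappa}$ everywhere. The right side vanishes for $\epsilon\ge2\kappa$, so the measures $\mathcal M(x)$ are mutually absolutely continuous. We use the identity (cf. [23])
$$\mathrm{KL}(\mathcal M(x)\|\mathcal M(x'))=\int_0^\infty\bigl(\delta_{\mathcal M}(x,x';\epsilon)+e^{-\epsilon}\delta_{\mathcal M}(x',x;\epsilon)\bigr)\,d\epsilon.$$
To check it, let $L$ be the privacy loss under $\mathcal M(x)$. The integrand is $\mathbb E[(1-e^{\epsilon-L})_++(e^{-\epsilon-L}-1)_+]$, and its integral is $\mathbb E[L-1+e^{-L}]=\mathbb EL$.

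The same identity holds for $\mathcal V_\kappa$, so Theorem 6 shows that $\mathcal M$ satisfies (1). Theorem 8(b) then forces $\mathcal M=\mathcal V_\kappa$, a contradiction. ∎

#### A.3.4 The baselines

**Proof of Proposition 12.** Given a Gaussian output $y$, the posterior is proportional to $e^{2\rho x^\top y}$. Its concentration $2\rho\|y\|$ differs from $\kappa$ almost surely. By Theorem 7, the information of the Gaussian mechanism is strictly below $h(\kappa)$.

Post-processing preserves (1) and cannot increase information. So (8) gives $\mathbb E\|m(Z)\|^2<A(\kappa)^2$, and all three bounds derived from it are strict.

By (2) and Lemma 5(1),
$$2\rho\bigl(A(\kappa)^{-2}-1\bigr)=\frac{\kappa\bigl(1-A(\kappa)^2\bigr)}{A(\kappa)}=n-1+\eta.$$
Lemma 5(2) gives $0<\eta<1$. By Fact 16, the middle expression tends to $n-1$ as $\kappa\to\infty$. ∎

**Proof of Proposition 13.** Let $q$ be the probability density on $\mathbb R^n$ proportional to $e^{-\epsilon\|y\|}$. A sample from $q$ has the form $RU$, where $U\sim\sigma$ and $R$ is an independent Gamma variable with shape $n$ and rate $\epsilon$. Put $Y=x+RU$ and $b=\mathbb E\|Y\|$. By symmetry, $b$ is the same for all unit vectors $x$.

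The mechanism draws from the density $\|y\|q(y-x)/b$. The triangle inequality therefore gives $\epsilon d_2$-privacy. The expected cosine between input and output is $\mathbb E[x^\top Y]/b=1/b$.

To bound $b$, put $S=\epsilon Y^\top U-n=\epsilon R+\epsilon x^\top U-n$. Then
$$\mathbb ES=0,\qquad\operatorname{Var}S=n+\frac{\epsilon^2}n,\qquad\operatorname{Var}\|Y\|=1+\frac{n(n+1)}{\epsilon^2}-b^2.$$
The vector field $y\,\|y\|\,q(y-x)$ is Lipschitz and decays exponentially, so its divergence integrates to zero. This says that $(n+1)b=\epsilon\,\mathbb E[\|Y\|\,Y^\top U]$, or equivalently $\operatorname{Cov}(\|Y\|,S)=b$. By Cauchy–Schwarz,
$$b^2\le\Bigl(n+\frac{\epsilon^2}n\Bigr)\Bigl(1+\frac{n(n+1)}{\epsilon^2}-b^2\Bigr).$$
This rearranges to $b^2\le1+n^2/\epsilon^2$. Hence $1/b\ge\epsilon/\sqrt{\epsilon^2+n^2}$, which exceeds $A(\epsilon)$ by Lemma 5(3). ∎

### A.4 Proofs omitted from Section 4

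**Proof of Corollary 14.** Let $X_1,\dots,X_N$ be independent and uniform, let $T$ be the transcript, and put $m_i=\mathbb E[X_i\mid T]$. Averaging over the other records gives a mechanism from $X_i$ to $T$. It satisfies (1) by joint convexity of the divergence. Hence $\mathbb E\|m_i\|^2\le A(\kappa)^2$ by (8).

The records are conditionally independent given $T$. To see this, group each record with its owner's private randomness. These groups are independent initially. Given the past transcript, each message is a function of one group, so conditioning on it changes only that group's factor in the joint law. It follows that
$$\mathbb E[m_i^\top m_j]=\mathbb E[X_i^\top X_j]=0\qquad\text{for }i\ne j.$$

Put $S=\sum_iX_i$ and $Y=N\hat\mu$. We may assume that $Y$ is square integrable. Unbiasedness gives $\mathbb E[Y^\top S]=\mathbb E\|S\|^2=N$. Therefore
$$N=\mathbb E\Bigl[Y^\top\sum_im_i\Bigr]\le\bigl(\mathbb E\|Y\|^2\bigr)^{1/2}\sqrt N\,A(\kappa).$$
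Thus $\mathbb E\|Y-S\|^2=\mathbb E\|Y\|^2-N\ge N(A(\kappa)^{-2}-1)$. Dividing by $N^2$ bounds the average error, and hence the worst-case error.

For the VMF protocol, the reports $z_i/A(\kappa)$ are independent and unbiased, each with mean squared error $A(\kappa)^{-2}-1$. So it attains the bound, and it is $\rho$-concentrated by Theorem 6. ∎

**Proof of Corollary 15.** By the chain rule, the mutual information is $\sum_iI(X_i;Z\mid X_1,\dots,X_{i-1})$. Fix the first $i-1$ components and average over the last $k-i$. By joint convexity, the resulting mechanism on component $i$ satisfies (1) with budget $\rho_i$. Theorem 7 bounds the $i$-th term by $h_{n_i}(\kappa_i)$.

For the error bound, average over all components other than $i$ and apply Theorem 8(b) to the estimate. Independent VMF mechanisms meet the privacy requirement by Theorem 6, and they give equality in every bound. ∎
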